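# Multilabel Classification with Partial Abstention: Optimal Predictions by a Deletion Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilabel classifier that may abstain has to choose which labels to predict, as well as what to predict for them. Nguyen and Hüllermeier solved this problem for decomposable losses and, under label independence, for the rank loss and the F-measure. We reprove their solution from first principles. The main simplification concerns the rank loss, where two arguments by derivatives and contradiction are replaced by one inequality, obtained by deleting a label from an arbitrary competing prediction. Ties and probabilities equal to 0 or 1 need no separate treatment.

## 1 Introduction

A classifier with a reject option may decline to answer, at a price, when an error seems too likely (Chow 1970). In *multilabel classification* (MLC), an answer consists of $m$ binary decisions, so the classifier can also withhold some of them and deliver the others.

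Nguyen and Hüllermeier (2020), henceforth NH, formulated such *partial abstention* as the minimization of an expected loss with a penalty for the omitted labels. Their main result is that, among the exponentially many partial predictions, an optimal one can be found in a small and explicit family. It is stated in three propositions, with running time $O(m\log m)$ for decomposable losses, $O(m\log m)$ for the rank loss, and $O(m^3)$ for the F-measure.

The central difficulty is the rank loss, because the same label may be either the better or the worse member of a pair. NH first show that an optimal selection of $d$ labels can be taken from the two ends of the list sorted by probability. A second argument shows that such a selection extends to an optimal one of size $d+1$.

We obtain both facts in one step. Suppose an optimal selection of size $d$ has $a$ labels at the top of the list and the rest at the bottom. From any competitor of size $d+1$, delete the $(a+1)$-st label and give it to the optimal selection. What remains of the competitor is no better than that selection, and the transferred label costs no more in its new place than in its old one.

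Section 2 fixes the setting and covers decomposable losses. Sections 3 and 4 treat the rank loss and the F-measure. Section 5 compares the arguments with earlier ones, and Section 6 concludes. The proofs are collected in the supplementary material at the end. None of them relies on a cited result.

## 2 MLC with Abstention

### 2.1 Risk Minimization

Fix a query instance, on which all probabilities are conditioned. Its labeling is a random vector $\boldsymbol y\in\{0,1\}^m$, and label $i\in[m]=\{1,\dots,m\}$ is *relevant* if $y_i=1$. We write
$$
p_i=\Pr(y_i=1),\qquad q_i=1-p_i .
$$

A *partial prediction* is a vector $\hat{\boldsymbol y}\in\{0,\bot,1\}^m$, with decision set $D=\{i:\hat y_i\ne\bot\}$. Given a loss $\ell$ and a penalty $f$, its generalized loss is
$$
L(\boldsymbol y,\hat{\boldsymbol y})=\ell(\boldsymbol y_D,\hat{\boldsymbol y}_D)+f(m-|D|). \tag{1}
$$
A *risk-minimizer* is a partial prediction minimizing the expectation of (1).

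The function $f:\{0,\dots,m\}\to\mathbb R$ is arbitrary. Since the penalty depends only on $|D|$, it suffices to find a best prediction of each size and compare these candidates. The $p_i$ are given as input. Arithmetic operations, comparisons and evaluations of $f$ have unit cost.

### 2.2 Decomposable Losses

A loss is *decomposable* if it is a sum of terms $\ell_i(y_i,\hat y_i)$. This case is already elementary in NH (Proposition 1), and we include it for completeness.

**Proposition 1.** *For a decomposable loss, put $s_i=\min_{z\in\{0,1\}}\mathbf E\,\ell_i(y_i,z)$. A best prediction of size $d$ takes $d$ labels with smallest $s_i$ and predicts a minimizing $z$ for each. A risk-minimizer can be found in time $O(m\log m)$.*

For the Hamming loss, $s_i=\min(p_i,q_i)$, so the omitted labels are those with probabilities closest to $1/2$.

## 3 The Case of Rank Loss

Here a partial prediction is a ranking of a subset $K\subseteq[m]$. Its rank loss is the number of pairs in $K$ in which an irrelevant label precedes a relevant one, and the penalty $f(m-|K|)$ is added as in (1). Like NH, we assume that the $y_i$ are pairwise independent. We number the labels so that
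$$
p_1\ge p_2\ge\dots\ge p_m,\qquad\text{and hence}\qquad q_1\le q_2\le\dots\le q_m. \tag{2}
$$

A pair $i<j$ has expected cost $q_ip_j$ if $i$ comes first, and $q_jp_i\ge q_ip_j$ otherwise. It is therefore best to rank $K$ by increasing index, with expected rank loss
$$
R(K)=\sum_{i,j\in K,\ i<j}q_ip_j .
$$
Call $K$ *optimal* if it minimizes $R$ among the sets of its size. Write $K+t$ and $K-t$ for the insertion and deletion of a label $t$. Collecting the pairs that contain $t$ gives, for every set $J$ and every $t\in J$,
$$
R(J)=R(J-t)+p_t\sum_{i\in J,\ i<t}q_i+q_t\sum_{j\in J,\ j>t}p_j. \tag{3}
$$

A *boundary set* is a set of the form
$$
\langle a,b\rangle=\{1,\dots,a\}\cup\{b,\dots,m\},\qquad 0\le a<b\le m+1 .
$$
The whole analysis rests on the following lemma.

**Lemma 1.** *Let $\langle a,b\rangle$ be an optimal boundary set of size $d<m$, and put*
$$
\alpha=q_1+\dots+q_a,\qquad \beta=p_b+\dots+p_m .
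$$
*If $\alpha<\beta$, then $\langle a+1,b\rangle$ is optimal. Otherwise, $\langle a,b-1\rangle$ is optimal.*

The conclusion is optimality among *all* sets of size $d+1$. Induction on $d$ therefore gives Lemma 1, Lemma 2 and Proposition 2 of NH, which are the three parts of the next statement.

**Proposition 2.** *Assume that the labels are pairwise independent.*

1. *For each $d\in\{2,\dots,m\}$, some set $\langle a,b\rangle$ of size $d$ with $1\le a<b\le m$ is optimal.*
2. *For every optimal boundary set $\langle a,b\rangle$ of size less than $m$, at least one of $\langle a+1,b\rangle$ and $\langle a,b-1\rangle$ is optimal.*
3. *For every penalty $f$, a risk-minimizing partial ranking can be found in time $O(m\log m)$, and in time $O(m)$ once the labels are sorted.*

NH observe that, for the rank loss, it need not be optimal to omit the labels with largest $\min(p_i,q_i)$. Lemma 1 identifies the quantity that takes its place: the expected number of irrelevant labels before $i$, or of relevant labels after $i$, whichever is smaller.

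**Corollary 1.** *Under pairwise independence, the labels can be listed in non-decreasing order of*
$$
w_i=\min\Big(\sum_{j<i}q_j,\ \sum_{j>i}p_j\Big)
$$
*in such a way that every initial segment of the list is an optimal set.*

In the example $\boldsymbol p=(0.9,0.8,0.7,0.3)$ of NH, we get $\boldsymbol w=(0,0.1,0.3,0)$. The list is $1,4,2,3$, and its nonempty initial segments have expected losses $0$, $0.03$, $0.17$ and $0.47$.

**Remark 1.** *NH impose pairwise independence in their Lemma 1, and their Proposition 2 inherits it without restating it. The assumption cannot simply be dropped, since the $p_i$ alone do not determine a risk-minimizer.*

## 4 The Case of F-measure

We keep the numbering (2) and now assume, like NH, that the labels are mutually independent. Consider a partial prediction with $k$ ones and $n$ zeros. Let $U$ and $V$ count the relevant labels among those predicted as 1 and as 0, respectively. The F-measure on the decision set is $\varphi_k(U,V)$, where
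$$
\varphi_k(u,v)=\frac{2u}{k+u+v}\qquad(0\le u\le k,\ v\ge0).
$$
Minimizing the risk for $\ell=1-F$ means maximizing
$$
\mathbf E\,\varphi_k(U,V)-f(m-k-n). \tag{4}
$$

We set $\varphi_0(0,0)=1$, which agrees with the value NH assign to complete abstention. Any other nonnegative value of $0/0$ could be used for nonempty decision sets without affecting the proofs. The only property needed for the next lemma is that $\varphi_k$ is non-decreasing in $u$ and non-increasing in $v$.

**Lemma 2.** *Let $k+n\le m$. Among the predictions with $k$ ones and $n$ zeros, (4) is maximized by predicting 1 on the first $k$ labels and 0 on the last $n$ labels.*

This leaves $O(m^2)$ candidates. Evaluating them gives Lemma 4 and Proposition 3 of NH.

**Proposition 3.** *Assume that the labels are mutually independent. For each $k$, some best prediction with $k$ ones has a decision set $\langle k,l\rangle$, with ones on $\{1,\dots,k\}$ and zeros on $\{l,\dots,m\}$. A maximizer of (4) over all partial predictions can be found in time $O(m^3)$.*

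## 5 Related Work

The setting, the three propositions and the greedy growth of boundary sets are due to NH. Their analysis of the rank loss has three stages:

- The formula for $R$ is derived from the reversed ranking and a second-moment computation.
- The boundary structure is proved by local swaps, with a contradiction between the derivatives at the two ends of an interior block.
- The extension property is deduced from that structure, four sign conditions on derivatives and two further contradictions, assuming that no $p_i$ equals 0 or 1.

Here the first stage is linearity of expectation, and Lemma 1 replaces the other two. The slope $\alpha-\beta$ in our proof is the derivative that NH use. What we add is the direct comparison with an arbitrary larger set through its $(a+1)$-st element.

An extended journal version appeared as Nguyen and Hüllermeier (2021). We were unable to consult its proofs, so the comparison above refers to the supplementary material of the arXiv version. We know of no independent proof of Proposition 2.

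The deletion step amounts to an inequality $R(K+t)+R(J-t)\le R(K)+R(J)$. Exchange inequalities of this form are standard for M$^\natural$-convex functions (Murota and Shioura 1999; Murota 2021), and greedy optimization through successive cardinalities was studied by Dress and Terhalle (1995). However, $R$ is not M$^\natural$-convex. For $\boldsymbol p=(0.9,0.5,0.1)$, $K=\{2\}$ and $J=\{1,3\}$, the right side is $0.01$, while the left side is $0.05$ for both $t\in J$. Our induction needs the inequality only when $K$ is a boundary set.

For the F-measure, the gain is smaller and the tools are standard. The case $k+n=m$ of Lemma 2 is the theorem of Lewis (1995), which NH combine with monotonicity in each $p_i$ and an exchange argument. We express the same monotonicity through the usual coupling by uniform variables, which makes Lewis's theorem unnecessary. Computing expected F-measures from distributions of counts follows Chai (2005) and Ye et al. (2012). NH use an additional three-index recursion, which we replace by evaluating a double sum one index at a time.

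## 6 Conclusion

For the rank loss, the shape of optimal selections, their nesting and the correctness of the greedy algorithm all follow from transferring one label between two sets. Together with sorting for decomposable losses and a coupling for the F-measure, this gives a short, self-contained proof of the three risk-minimization results of NH, with the same hypotheses and running times.

---

# Supplementary Material

## A Proof of Proposition 1

On a fixed decision set $D$, each term of the loss can be minimized separately, giving the risk $\sum_{i\in D}s_i+f(m-|D|)$. For $|D|=d$, this is smallest when $D$ carries the $d$ smallest values $s_i$. One sort and one pass of partial sums give these risks for all $d=0,\dots,m$. ∎

## B Proof of Lemma 1

Let $K=\langle a,b\rangle$. Take any set $J$ of size $d+1$, and let $t$ be its $(a+1)$-st smallest element. Then $J$ has $a$ elements smaller than $t$ and $d-a=m+1-b$ elements larger than $t$. In particular, $a<t<b$.

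By (2), any $a$ of the $q_i$ sum to at least $\alpha$, and any $m+1-b$ of the $p_j$ sum to at least $\beta$. Also $R(J-t)\ge R(K)$, because $K$ is optimal. Applying (3) to $J$ and to $K+t$, we obtain
$$
R(J)\ \ge\ R(K)+\alpha p_t+\beta q_t\ =\ R(K+t).
$$
Since $J$ was arbitrary, the best of the sets $K+t$ with $a<t<b$ is optimal.

Finally, $\alpha p_t+\beta q_t=\beta+(\alpha-\beta)p_t$. By (2), its minimum over $a<t<b$ is attained at $t=a+1$ if $\alpha<\beta$, and at $t=b-1$ otherwise. ∎

## C Proof of Proposition 2

Part 2 is contained in Lemma 1.

For part 1, the sets $K_0=\emptyset$ and $K_1=\{1\}=\langle1,m+1\rangle$ have loss 0 and are optimal. Applying Lemma 1 repeatedly, starting from $K_1$, gives optimal boundary sets $K_1\subset K_2\subset\dots\subset K_m$. In the first step, $\alpha=q_1\ge0=\beta$, so $K_2=\langle1,m\rangle$. Both blocks are nonempty from then on.

For part 3, the following algorithm builds this chain, with $K_d=\{t_1,\dots,t_d\}$.

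> **Algorithm 1: Rank loss minimization**
>
> 1. Sort the labels as in (2).
> 2. Set $a=1$, $b=m+1$, $\alpha=q_1$, $\beta=0$, $t_1=1$ and $R_0=R_1=0$.
> 3. For $d=2,\dots,m$:
>    - Let $t_d=a+1$ if $\alpha<\beta$, and $t_d=b-1$ otherwise.
>    - Set $R_d=R_{d-1}+\alpha p_{t_d}+\beta q_{t_d}$.
>    - If $\alpha<\beta$, replace $(a,\alpha)$ by $(t_d,\alpha+q_{t_d})$. Otherwise, replace $(b,\beta)$ by $(t_d,\beta+p_{t_d})$.
> 4. Choose $d\in\{0,\dots,m\}$ minimizing $R_d+f(m-d)$, and output $K_d$ in increasing order of index.

By (3), $R_d=R(K_d)$. Each $K_d$ is optimal for its size, so the output is a risk-minimizer. Step 1 takes time $O(m\log m)$. Each iteration of step 3 takes constant time, and step 4 takes time $O(m)$ by marking $t_1,\dots,t_d$ and scanning the labels. ∎

## D Proof of Corollary 1

Use the list $t_1,\dots,t_m$ of Algorithm 1, which starts with $w_1=0$. When the current set is $\langle a,b\rangle$, every remaining label $i$ satisfies $\sum_{j<i}q_j\ge\alpha$ and $\sum_{j>i}p_j\ge\beta$. Hence $w_i\ge\min(\alpha,\beta)$.

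The first sum equals $\alpha$ at $i=a+1$, and the second equals $\beta$ at $i=b-1$. The label chosen next therefore has $w_i=\min(\alpha,\beta)$, the smallest remaining value. ∎

## E Proof of Remark 1

Let $m=2$, $p_1=p_2=1/2$ and $f(j)=j/8$. If $y_1=y_2$ always, a full ranking has risk 0, so no risk-minimizer abstains. If $y_1=1-y_2$ always, a full ranking has risk $1/2$ and complete abstention has risk $1/4$, so every risk-minimizer abstains on some label. ∎

## F Proof of Lemma 2

Suppose a prediction has its ones at $i_1<\dots<i_k$ and its zeros at $j_1>\dots>j_n$. Then $i_r\ge r$ and $j_s\le m+1-s$, so (2) gives
$$
p_{i_r}\le p_r,\qquad p_{j_s}\ge p_{m+1-s}.
$$
Let $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_n$ be independent and uniform on $[0,1]$. As the labels are independent, $(U,V)$ has the same distribution as
$$
\Big(\sum_{r=1}^k\mathbf 1[\xi_r<p_{i_r}],\ \ \sum_{s=1}^n\mathbf 1[\eta_s<p_{j_s}]\Big).
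$$

Replace each $i_r$ by $r$ and each $j_s$ by $m+1-s$. The new indices are distinct because $k+n\le m$. The new pair is therefore distributed as the counts $(U,V)$ of the prediction named in the lemma.

For every outcome, the first sum has not decreased and the second has not increased, so $\varphi_k$ has not decreased. The penalty is unchanged, and taking expectations proves the claim. ∎

## G Proof of Proposition 3

The first assertion follows from Lemma 2 by choosing the best $n$ for the given $k$ and putting $l=m+1-n$.

For the running time, define $A_k(u)$ and $B_n(v)$ by
$$
\sum_u A_k(u)z^u=\prod_{i\le k}(q_i+p_iz),\qquad
\sum_v B_n(v)z^v=\prod_{j>m-n}(q_j+p_jz).
$$
These are the distributions of the number of relevant labels among the first $k$ and the last $n$ labels. Multiplying in one factor at a time yields all of them in time $O(m^2)$.

For $k+n\le m$, the two counts are independent. The candidate of Lemma 2 thus has expected F-measure
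$$
F_{k,n}=\sum_{v=0}^nB_n(v)\,C_k(v),\qquad\text{where}\qquad
C_k(v)=\sum_{u=0}^kA_k(u)\,\varphi_k(u,v).
$$
Compute first the table $C_k(v)$ for $k+v\le m$, and then the table $F_{k,n}$. Each has $O(m^2)$ entries, and each entry is a sum of at most $m+1$ terms, so this takes time $O(m^3)$. By Lemma 2, a pair $(k,n)$ maximizing $F_{k,n}-f(m-k-n)$ gives a maximizer of (4). ∎
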